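\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Br}{\mathbf{B}^r}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}

\title{Efficient Indirect Inference Without Pseudo-True Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Frazier and Renault (2020) show that Indirect Inference (I-I) based on $H$ simulated paths of length $T$ can be made asymptotically Gaussian, with optimal variance $(1+1/H)\Omega^*$, when the auxiliary parameters approach the boundary of their constraint set. Their theorem requires an identified pseudo-true value, a nonsingular Hessian and score variance, and vanishing Kuhn-Tucker multipliers. We construct an I-I estimator that is asymptotically Gaussian without any of these conditions, under primitive dependence and smoothness assumptions, along every convergent sequence of structural parameters. It uses the same auxiliary model and $T+o(T)$ simulated observations in total. Its variance carries no factor $1+1/H$ and is at most $\Omega\leq\Omega^*$, where $\Omega$ is the efficiency bound generated by the auxiliary scores at all admissible parameter values. For $\alpha$-stable data with the usual four-parameter skew-t auxiliary model, $\Omega$ is the Cram\'er-Rao bound, which $\Omega^*$ never attains. For stochastic volatility with a Student-t GARCH auxiliary model, $\Omega$ is the Cram\'er-Rao bound at zero persistence, where the GARCH parameters are unidentified.
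\end{abstract}

\section{Introduction}

Indirect Inference (I-I), due to Smith (1993), Gourieroux, Monfort and Renault (1993) and Gallant and Tauchen (1996) (hereafter, GT), estimates the parameters $\theta$ of a model that can be simulated. Observed and simulated data are compared through an auxiliary criterion $Q_T(\beta)$, whose parameters are often subject to constraints $g(\beta)\geq0$. Calzolari, Fiorentini and Sentana (2004) (hereafter, CFS) handle such constraints by matching the Kuhn-Tucker (hereafter, KT) multipliers together with the constrained estimator. Frazier and Renault (2020) (hereafter, FR) instead take one Newton step from the constrained estimator, a device also studied by Ketz (2018); see Fry (2026) for recent work on general constraint sets. The main result of FR, their Theorem 2, gives a Gaussian limit with optimal variance $(1+1/H)\Omega^*$ under drifting data generating processes (DGPs).

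That theorem rests on three properties of the limiting pseudo-true value $\beta^0$:

\noindent(i) it is the well-separated maximizer of the population criterion;

\noindent(ii) the Hessian and the variance of the score are nonsingular at $\beta^0$;

\noindent(iii) the population score is zero at $\beta^0$, so that the KT multipliers vanish.

\noindent A binding constraint can destroy all three. When the ARCH coefficient of a GARCH auxiliary model is zero, (i) and (ii) fail. When the data favor values that the constraints exclude, (iii) fails. CFS dispense with (iii) for a fixed DGP but keep an identified auxiliary model. Dovonon and Hall (2018) relax (ii) to second-order identification, keep (i), and obtain non-Gaussian limits. We ask whether Gaussian inference survives without (i)--(iii), and how precise it can be.

Our first contribution is to remove (i)--(iii). The estimator has to change for this to be possible: we give an example in which the limit law of the FR estimator has no mean. The difference between the observed and simulated scores is a valid moment condition at every $\beta$, and we match the two scores as functions on the whole constraint set. The associated variance bound $\Omega$ is never larger than $\Omega^*$. Regularized weighting of a continuum of moments is due to Carrasco and Florens (2000), who apply it to simulated moments in Carrasco and Florens (2002) and describe the resulting bound through a closed linear span in Carrasco and Florens (2014). We use these ideas, with a limit theory that allows drifting DGPs, structural parameters on the boundary, and simulators that are discontinuous in $\theta$.

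Our second contribution is to remove the factor $1+1/H$ in dynamic models. For cross-sections this can be done with one draw per observation (Evdokimov, n.d.) or with scrambled nets (Forneron, 2019). Forneron stresses that time series pose a problem of dimension, and treats them for a particular class of moments. Scores such as those of a GARCH model depend on the entire past. We couple the simulated paths so that each has exactly the right law while their recent innovations are jointly stratified. The coupling uses no knowledge of the model. With it, $T+o(T)$ simulated observations, counted over all trial values of $\theta$, give a variance of at most $\Omega$. If the DGP is fixed or drifts at a polynomial rate, any positive fraction of that budget suffices.

Our third contribution is to compute $\Omega$ in two of the examples of FR. The known routes to full efficiency in I-I use an auxiliary model that embeds the structural one (GT) or whose dimension grows (Gallant and Long, 1997). Nickl and P\"otscher (2010) prove efficiency of the second route for independent data on a compact interval, with an inflated variance when the number of simulations is proportional to $T$. We show that a fixed, misspecified and constrained auxiliary model can deliver the Cram\'er-Rao bound with no such inflation.

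Section two presents the examples, the assumptions and the bound. Section three defines the estimator and states the main theorem. Section four returns to the examples, and Section five concludes. Proofs are collected in the appendix.

\section{Binding Constraints on the Auxiliary Model}

The parameter space $\Theta\subset\mathbb{R}^d$ is compact and convex with non-empty interior. Let $(e_t)_{t\in\mathbb{Z}}$ be independent and uniform on $[0,1)^p$, and let $\mathcal{E}_t=\sigma(e_u:u\leq t)$. The simulator returns $y_t(\theta)$, $t\geq1$, a measurable function of $(\theta,e_t,e_{t-1},\dots)$. The observed sample has the law of $\{y_t(\theta_T)\}_{t=1}^T$, where $\theta_T\in\Theta$ and $\theta_T\to\theta^0$. The limit $\theta^0$ may lie on the boundary of $\Theta$.

The constraint set $\Br=\{\beta\in\mathbf{B}:g(\beta)\geq0\}\subset\mathbb{R}^{d_\beta}$ is non-empty and compact. No constraint qualification is imposed. On a path simulated at $\theta$, the auxiliary score is $T^{-1}\sum_{t=1}^TS_t(\theta,\beta)$, where $S_t(\theta,\beta)$ is a function of $y_1(\theta),\dots,y_t(\theta)$ that is continuous in $\beta\in\Br$.

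\subsubsection*{Example 1: Stochastic Volatility}
With independent standard normal $z_{1t},z_{2t}$ and $\theta=(\alpha,\delta,\sigma_v)'$, let
\[
y_t=\sqrt{h_t}\,z_{1t},\qquad \ln h_t=\alpha+\delta\ln h_{t-1}+u_t,\qquad u_t=\sigma_vz_{2t},
\]
started at $\ln h_0=\alpha/(1-\delta)+u_0/\sqrt{1-\delta^2}$. Put $x_t=y_t^2$. Up to a function of $\eta$, the Student-t GARCH(1,1) log-density with $\beta=(\psi,\varphi,\pi,\eta)'$ is
\begin{equation}\label{garch}
-\frac12\ln w_t-\frac{1+\eta}{2\eta}\ln\Big(1+\frac{\eta}{1-2\eta}\,\frac{x_t}{w_t}\Big),\qquad w_t=\psi+\varphi x_{t-1}+\pi w_{t-1},\qquad w_1=\frac{\psi}{1-\pi}.
\end{equation}
At $\delta=0$ the data are independent, so a constant $w_t$ fits best and $\varphi\geq0$ binds. When $\varphi=0$, the criterion depends on $(\psi,\pi)$ only through $\psi/(1-\pi)$, and the scores for $\psi$ and $\pi$ are proportional. Theorem 2 of FR therefore does not apply.

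\subsubsection*{Example 2: Stable Laws}
The $y_t$ are independent, with $\theta=(\alpha,\gamma,\mu,\sigma)'$ and characteristic function
\[
\phi_\theta(u)=\exp\big\{i\mu u-|\sigma u|^\alpha[1-i\gamma\operatorname{sign}(u)\tan(\pi\alpha/2)]\big\}.
\]
They are simulated by the method of Chambers, Mallows and Stuck (1976). Following Garcia, Renault and Veredas (2011), the auxiliary model is the skew-t family with $\beta=(\nu,\eta,\omega,\ell)'$. Up to a function of $\beta$, its log-density is
\begin{equation}\label{skewt}
-\frac{\nu+1}{2}\ln(1+a_+x_++a_-x_-),\qquad x_\pm=\max\{\pm(y-\omega),0\}^2,\qquad a_\pm=\frac{\eta^{\mp2}}{\nu\ell^2}.
\end{equation}
The constraint $\nu\leq2$ binds in all the simulations of FR. They point out that their theory does not cover the case of a non-zero limiting score.

\subsubsection*{Example 3: A Gaussian Mean}
The loss of identification in Example 1 has an elementary analogue. Let $y_t$ be independent $N((\theta,0)',\Id_2)$ with $\Theta=[-1,1]$, and let
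\[
Q_T(\varphi,\pi)=-\frac1{2T}\sum_{t=1}^T\|y_t-\varphi(1,\pi)'\|^2,\qquad \Br=[0,1]\times[-1,1].
\]

\subsection{Limits of the Newton Correction}

Let $\hat\beta^r_T$ maximize $Q_T$ on $\Br$, and let $Q_{TH}(\theta,\beta)$ be the criterion averaged over $H$ independent paths. The FR estimator $\widehat\theta^s_{T,H}(W)$ minimizes $\bar m(\theta)'W\bar m(\theta)$, where
\begin{equation}\label{fr}
\bar m(\theta)=\frac{\partial Q_{TH}(\theta,\hat\beta^r_T)}{\partial\beta}-\frac{\partial^2Q_{TH}(\theta,\hat\beta^r_T)}{\partial\beta\partial\beta'}\Big[\frac{\partial^2Q_T(\hat\beta^r_T)}{\partial\beta\partial\beta'}\Big]^{-1}\frac{\partial Q_T(\hat\beta^r_T)}{\partial\beta}.
\end{equation}
Under their Assumptions A0--A5, $\sqrt T(\widehat\theta^s_{T,H}(W)-\theta_T)$ has a centered Gaussian limit. For the best $W$ its variance is $(1+1/H)\Omega^*$, with
\begin{equation}\label{star}
\Omega^*=\big(D_0'[\mathcal{I}^0]^{-1}D_0\big)^{-1}.
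\end{equation}
Here $\mathcal{I}^0=\lim\Var[\sqrt T\,\partial Q_T(\beta^0_T)/\partial\beta]$ along the pseudo-true values $\beta^0_T\to\beta^0$, and $D_0$ is the $\theta$-derivative of the population score at $(\theta^0,\beta^0)$. This conclusion does not extend to unidentified auxiliary models.

\head{Proposition 1:} In Example 3 let $\theta_T=T^{-1/2}$, so that $\beta^0_T=(\theta_T,0)'$ is interior to $\Br$ for $T\geq2$. For every integer $H\geq1$ and positive-definite $W$ there is $c>0$ such that
\[
\liminf_{T\to\infty}\Pr\big\{\sqrt T\,|\widehat\theta^s_{T,H}(W)-\theta_T|>x\big\}\geq c/x\qquad\text{for all }x\geq1.\tag*{$\square$}
\]

\subsection{The Auxiliary Score as a Function}

Write $\|X\|_r=(E\|X\|^r)^{1/r}$. The letters $C$ and $c$ denote positive constants that may change from line to line.

\head{Assumption B1:} There are $\tau>0$ and a measurable $F$ such that $s_t(\theta,\beta)=F(\theta,\beta;e_t,e_{t-1},\dots)$ satisfies, for all $\theta,\bar\theta\in\Theta$, $\beta\in\Br$ and $j\geq1$:

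\noindent(i) $\|s_0(\theta,\beta)\|_4+\sum_{t\geq1}\|S_t(\theta,\beta)-s_t(\theta,\beta)\|_4\leq C$.

\noindent(ii) $\|s_0(\theta,\beta)-E[s_0(\theta,\beta)\mid e_{1-j},\dots,e_0]\|_4\leq Cj^{-1-\tau}$.

\noindent(iii) $\|s_0(\theta,\beta)-s_0(\bar\theta,\beta)\|_2\leq C\|\theta-\bar\theta\|^\tau$, and $\beta\mapsto s_0(\theta,\beta)$ is continuous in $L^2$.

\head{Assumption B2:} The population score $L(\theta,\beta)=Es_0(\theta,\beta)$ has a derivative $D(\theta,\beta)=\partial L(\theta,\beta)/\partial\theta'$ that is continuous in $\beta$ and satisfies $\|D(\theta,\beta)-D(\bar\theta,\beta)\|\leq C\|\theta-\bar\theta\|$.

\head{Assumption B3:} (i) For each $\theta\neq\theta^0$ there is $\beta\in\Br$ with $L(\theta,\beta)\neq L(\theta^0,\beta)$. (ii) For each $v\neq0$ there is $\beta\in\Br$ with $D(\theta^0,\beta)v\neq0$.

\medskip
None of these assumptions refers to a maximizer or a Hessian of the auxiliary criterion. Assumption \textbf{B3} weakens A4(iii) and A5 of FR, which require the single value $\beta^0$ to work for all $\theta$ and $v$. Assumption \textbf{B1}(iii) is a mean-square condition, so it allows simulators that contain indicators such as $1\{e_t<\theta\}$. On the other hand, \textbf{B1} and \textbf{B2} are primitive conditions on all of $\Theta\times\Br$, and the high-level assumptions of FR do not imply them. We verify them in Section four.

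Fix a probability measure $\rho$ with support $\Br$, and let $\mathcal{H}=L^2(\rho;\mathbb{R}^{d_\beta})$. When the argument $\beta$ is omitted, a function is viewed as an element of $\mathcal{H}$. Thus $L(\theta)\in\mathcal{H}$, and $D(\theta):\mathbb{R}^d\to\mathcal{H}$ is linear with adjoint $D(\theta)^*$. Following Gordin (1969), put
\[
U_t(\theta)=\sum_{j\geq1}E[s_{t+j}(\theta)-L(\theta)\mid\mathcal{E}_t],\qquad M_t(\theta)=s_t(\theta)-L(\theta)+U_t(\theta)-U_{t-1}(\theta).
\]
The long-run covariance operator of the score is $K(\theta)=E[M_0(\theta)\otimes M_0(\theta)]$.

\head{Lemma 1:} Under \textbf{B1}, $M_t(\theta)$ is a stationary martingale difference sequence for $(\mathcal{E}_t)$. For all $\theta,\bar\theta\in\Theta$ and $n\geq1$:

\noindent(i) $\|\sum_{t=1}^nM_t(\theta)\|_4\leq C\sqrt n$ and $\|\sum_{t=1}^n\{S_t(\theta)-L(\theta)-M_t(\theta)\}\|_4\leq C$.

\noindent(ii) $\|M_0(\theta)-M_0(\bar\theta)\|_2\leq C\|\theta-\bar\theta\|^c$, and $\beta\mapsto M_0(\theta,\beta)$ is continuous in $L^2$.

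\noindent(iii) $E\|n^{-1}\sum_{t=1}^nM_t(\theta)\otimes M_t(\theta)-K(\theta)\|\leq Cn^{-c}$.

\noindent The bounds in (i) and (ii) also hold at each fixed $\beta$, uniformly on $\Br$.\hfill$\square$

\subsection{The Efficiency Bound of an Auxiliary Model}

Suppose $D(\theta)$ is injective, as it is near $\theta^0$ under \textbf{B2} and \textbf{B3}(ii). Define
\[
\Omega(\theta)=\lim_{\varepsilon\downarrow0}\big[D(\theta)^*\{K(\theta)+\varepsilon\}^{-1}D(\theta)\big]^{-1}.
\]
Let $\mathcal{S}(\theta)$ be the closed linear span in $L^2\times\mathbb{R}^d$ of the pairs $(u'M_0(\theta,\beta),\,D(\theta,\beta)'u)$, for $\beta\in\Br$ and $u\in\mathbb{R}^{d_\beta}$. Each pair records the noise in one moment condition and its sensitivity to $\theta$.

\head{Proposition 2:} Under \textbf{B1}--\textbf{B2}, if $D(\theta)$ is injective, the limit $\Omega(\theta)$ exists and, for all $v\in\mathbb{R}^d$,
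\begin{equation}\label{var}
v'\Omega(\theta)v=\inf\{\ip{a}{K(\theta)a}:D(\theta)^*a=v\}=\min\{Ef^2:(f,v)\in\mathcal{S}(\theta)\}.
\end{equation}
In particular, $\Omega(\theta)$ does not depend on $\rho$. For any $\beta_1,\dots,\beta_n\in\Br$ and matrices $A_j$ with $\sum_jA_jD(\theta,\beta_j)=\Id_d$, we have $\Omega(\theta)\leq\Var[\sum_jA_jM_0(\theta,\beta_j)]$.\hfill$\square$

\medskip
The last matrix is the usual asymptotic variance of a score-matching estimator that uses the points $\beta_1,\dots,\beta_n$ and infinitely many simulations. The matrix $\Omega^*$ is an instance with $n=1$ and $\beta_1=\beta^0$.

\section{Indirect Inference Without Pseudo-True Values}

\subsection{Balanced Simulation}

Fix an integer $m\geq1$ and cut $[0,1)^p$ into $G=2^{pm}$ equal dyadic cubes, called cells. The \emph{word} of a path at date $t$ is the list of the cells containing its innovations at dates $t-m+1,\dots,t$. There are $N=G^m$ possible words. A \emph{balanced array} consists of $N$ innovation paths $(e^i_t)$, generated as follows with independent randomness at each stage.

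\noindent(a) Innovations dated $t\leq-m$ are independent and uniform. The $N$ words at date $0$ are assigned to the $N$ paths by a uniformly random bijection.

\noindent(b) At each date $t\geq1$, the paths are grouped by their cells at dates $t-m+1,\dots,t-1$. In each group, the $G$ cells are dealt to the $G$ members by a uniformly random permutation.

\noindent(c) Each innovation dated $t>-m$ is drawn uniformly from its cell.

By induction, every word occurs exactly once at every date $t\geq0$, so the groups in (b) do have $G$ members. Given the past of the whole array, $e^i_t$ is uniform for $t\geq1$. Each path therefore has independent uniform innovations and is an exact simulation of the structural model.

The construction combines two earlier ideas: stratifying the next innovation across parallel chains (Craiu and Meng, 2005; L'Ecuyer, L\'ecot and Tuffin, 2008), and equidistributing overlapping windows of innovations (Owen and Tribble, 2005). Let $\Pi_m$ denote conditional expectation given the word at date $0$.

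\head{Lemma 2:} Let $f=f(e_0,e_{-1},\dots)$ be real and square integrable, with $E[f\mid\mathcal{E}_{-1}]=0$. In a balanced array, for every $k\geq1$,
\[
\frac1{Nk}E\Big(\sum_{i=1}^N\sum_{t=1}^kf(e^i_t,e^i_{t-1},\dots)\Big)^2\leq\frac G{G-1}\,\|f-\Pi_mf\|_2^2.\tag*{$\square$}
\]

For independent paths the left side would equal $\|f\|_2^2$. The right side is free of the horizon $k$, and it tends to zero as $m\to\infty$ by martingale convergence. No smoothness or finite memory is required of $f$.

\subsection{Score-based Estimation}

Let $Z_T=\partial Q_T(\cdot)/\partial\beta\in\mathcal{H}$ be the observed score. Let $\tilde Z_n(\theta)=n^{-1}\sum_{t=1}^nS_t(\theta)$ be computed on an ordinary path, drawn afresh at each use. Fix a real number $H>0$, which sets the simulation budget. Choose $\varepsilon_T\downarrow0$ and integers $m_T\to\infty$ with
\begin{equation}\label{tune}
\ln(1/\varepsilon_T)+m_T^2=o(\ln T).
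\end{equation}
For example, $\varepsilon_T=1/\ln T$ and $m_T=\lceil(\ln T)^{1/3}\rceil$ work for every model.

To estimate derivatives without leaving $\Theta$, fix affinely independent $\vartheta_0,\dots,\vartheta_d\in\Theta$. Put $n_0=\lceil T^{1/2}\rceil$, $n_1=\lceil T^{4/5}\rceil$ and $h=T^{-1/5}$. Define the linear map $\hat D(\theta)$ by
\[
\hat D(\theta)(\vartheta_i-\vartheta_0)=h^{-1}\big\{\tilde Z_{n_1}((1-h)\theta+h\vartheta_i)-\tilde Z_{n_1}((1-h)\theta+h\vartheta_0)\big\},\qquad i=1,\dots,d.
\]
The estimator is a one-step correction of a cheap pilot. Matrix inverses that do not exist are set to zero.

\head{Step 1 (pilot).} Take a grid of $O(T^{1/4})$ points of $\Theta$ that comes within $O(T^{-1/(4d)})$ of every point of $\Theta$. Let $\theta^{(0)}$ minimize $\|Z_T-\tilde Z_{n_0}(\theta)\|$ on the grid. Starting from $\theta^{(0)}$, apply $\lceil\log_2(4d)\rceil$ times the update
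\[
\theta\mapsto\operatorname{Proj}_\Theta\Big(\theta+[\hat D(\theta)^*\hat D(\theta)]^{-1}\hat D(\theta)^*\{Z_T-\tilde Z_{n_1}(\theta)\}\Big),
\]
with one draw of $\hat D(\theta)$ per update. Call the result $\check\theta$.

\head{Step 2 (weights).} Let $\hat D=\hat D(\check\theta)$. Let $\hat K$ be the sample covariance operator of $\lceil T^{1/4}\rceil$ independent copies of $\sqrt{n_0}\,\tilde Z_{n_0}(\check\theta)$. Put
\begin{equation}\label{A}
\hat A=\big[\hat D^*(\hat K+\varepsilon_T)^{-1}\hat D\big]^{-1}\hat D^*(\hat K+\varepsilon_T)^{-1}.
\end{equation}

\head{Step 3 (matching).} Put $m=m_T$, $k=\lceil T^{3/5}\rceil$ and $R=\lceil HT/(Nk)\rceil$. Run the simulator at $\check\theta$ for $k$ periods on each of $R$ independent balanced arrays. Let $Y_r$ be the average of the $Nk$ score contributions in array $r$, and let $\bar Y=R^{-1}\sum_rY_r$. The estimator and its variance estimator are
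\begin{equation}\label{est}
\widehat\theta_T=\check\theta+\hat A(Z_T-\bar Y),\qquad
\hat V_T=\hat A\hat K\hat A^*+\frac T{R^2}\sum_{r=1}^R\{\hat A(Y_r-\bar Y)\}\{\hat A(Y_r-\bar Y)\}'.
\end{equation}

We do not project $\widehat\theta_T$ on $\Theta$, since that would destroy normality at the boundary. Steps 1 and 2 simulate $O(T^{4/5})$ observations. By \eqref{tune}, $N=T^{o(1)}$, so the whole procedure simulates $HT+o(T)$ observations. The FR estimator simulates $HT$ observations at each trial value of $\theta$. This count ignores the cost of the inner products in $\mathcal{H}$, which we treat as computed exactly.

\subsection{Asymptotic Distribution}

We can now state the main result.

\head{Theorem 1:} Let $\theta_T\to\theta^0\in\Theta$ and $H>0$. Under \textbf{B1}--\textbf{B3} there is a bounded sequence of non-random positive-semidefinite matrices $V_T$ with the following properties.

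\noindent(i) $\hat V_T-V_T=o_P(1)$, and $\sqrt T(\widehat\theta_T-\theta_T)\to_dN(0,V)$ along every subsequence on which $V_T\to V$.

\noindent(ii) $V_T\geq\Omega(\theta_T)$ for large $T$. If $H\geq1$, every limit point $V$ of $V_T$ satisfies $V\leq\Omega(\theta^0)$.

\noindent(iii) Suppose that $\|\theta_T-\theta^0\|=O(T^{-c})$ for some $c>0$, or that $\Omega(\cdot)$ is continuous at $\theta^0$. Then, for every $H>0$, $V_T\to\Omega(\theta^0)$ and
\[
\sqrt T(\widehat\theta_T-\theta_T)\to_dN\big(0,\Omega(\theta^0)\big).\tag*{$\square$}
\]

Part (ii) does not follow from Lemma 2 alone. The norm of $\hat A$ may diverge, and along a slowly drifting DGP the weights may select moments that the array does not yet balance. The proof shows that the simulation variance left by such moments is no larger than the reduction they bring in sampling variance. This is why $H=1$ suffices along every sequence, with tuning constants that do not depend on the model.

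\head{Corollary 1:} Assume \textbf{B1}--\textbf{B2}.

\noindent(i) If Assumptions A0--A5 of FR hold and $H\geq1$, every limit variance $V$ of $\widehat\theta_T$ satisfies
\[
V\leq\Omega(\theta^0)\leq\Omega^*<(1+1/H)\Omega^*.
\]

\noindent(ii) If \textbf{B3} holds at every $\theta^0\in\Theta$ and $\Omega(\theta)\geq c\,\Id_d$ on $\Theta$, then for every $x$,
\[
\sup_{\theta\in\Theta}\Big|\Pr\nolimits_\theta\big\{T(\widehat\theta_T-\theta)'\hat V_T^{-1}(\widehat\theta_T-\theta)\leq x\big\}-\Pr\{\chi^2_d\leq x\}\Big|\to0.\tag*{$\square$}
\]

In Example 3 the scores are affine in $y_t$, and the $\varphi$-score at $\pi=0$ is $y_{1t}-\varphi$. Assumptions \textbf{B1}--\textbf{B3} are then immediate, and \eqref{var} gives $\Omega\equiv1$. Along the sequence of Proposition 1, $\sqrt T(\widehat\theta_T-\theta_T)\to_dN(0,1)$.

\section{Illustrative Examples}

Let $\mathcal{F}(\theta)$ denote the Fisher information per observation of the structural model, that is, the limit of $T^{-1}$ times the information in $y_1,\dots,y_T$. Both examples use the classical uniqueness property of the Stieltjes transform.

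\head{Lemma 3:} Let $\Delta$ be a finite signed measure on $[0,\infty)^n$. If $\int(1+a'x)^{-1}\Delta(dx)=0$ for all $a$ in a non-empty open subset of $(0,\infty)^n$, then $\Delta=0$.\hfill$\square$

\subsection{Stochastic Volatility}

\noindent\textbf{Proposition 3:} In Example 1, let $\Theta\subset\mathbb{R}\times(-1,1)\times(0,\infty)$. Let $\Br$ be a compact subset of $\{\psi>0,\ \varphi\geq0,\ 0\leq\pi<1,\ 0<\eta<1/2\}$ whose slice $\{\pi=0\}$ has non-empty interior in $\mathbb{R}^3$. Then \textbf{B1}--\textbf{B3} hold for every $\theta^0\in\Theta$, and $\Omega(\theta)\geq c\,\Id_3$ on $\Theta$. If $\delta=0$, then $\Omega(\theta)=\mathcal{F}(\theta)^{-1}$.\hfill$\square$

\medskip
Wald confidence regions are therefore valid uniformly on $\Theta$, with no positive lower bound on $\varphi$. At $\delta^0=0$, and along local alternatives to it, the estimator is fully efficient although the auxiliary parameters are unidentified. We do not claim full efficiency when $\delta^0\neq0$.

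\subsection{Stable Laws}

\noindent\textbf{Proposition 4:} In Example 2, let $\Theta\subset(1,2)\times(-1,1)\times\mathbb{R}\times(0,\infty)$. Let $\Br$ be a compact subset of $\{\nu,\eta,\ell>0\}$ that, for some fixed $(\nu,\omega)$, contains a non-empty open set of values of $(\eta,\ell)$. Then \textbf{B1}--\textbf{B3} hold for every $\theta^0\in\Theta$, and $\Omega=\mathcal{F}^{-1}$ on $\Theta$. For every $H>0$ and every sequence $\theta_T\to\theta^0$,
\[
\sqrt T(\widehat\theta_T-\theta_T)\to_dN\big(0,\mathcal{F}(\theta^0)^{-1}\big).
\]
By contrast, the matrix \eqref{star} differs from $\mathcal{F}(\theta^0)^{-1}$ at every $\beta^0\in\Br$ where it is defined.\hfill$\square$

\medskip
In this example the constraints cost nothing even when the data reject them. One may impose $\nu\leq2$, or fix $\nu$ and $\omega$ at arbitrary values, and still obtain the precision of maximum likelihood.

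\section{Conclusion}

Gaussian I-I does not need a well-behaved auxiliary estimation problem. Under the dependence and smoothness conditions above, it is enough that the population score, as a function on the constraint set, identifies the structural parameters globally and to first order. Matching this function on balanced paths replaces the variance $(1+1/H)\Omega^*$ by at most $\Omega\leq\Omega^*$, and in the cases computed above $\Omega$ is the Cram\'er-Rao bound.

These are first-order results. The array size $2^{pm^2}$ grows quickly with $m$, so the simulation noise may vanish slowly. The estimator $\hat V_T$ includes whatever noise remains. We have not studied finite-sample performance or the best choice of $\varepsilon_T$, $m_T$ and $\rho$.

\appendix
\section{Proofs of Main Results}

\begin{proof}[Proof of Proposition 1]
Let $\bar y$ be the observed mean and $(\theta+\bar e_1,\bar e_2)'$ the simulated mean. The vectors $\sqrt T\bar y\sim N((1,0)',\Id_2)$ and $\sqrt T\bar e\sim N(0,\Id_2/H)$ are independent. Up to a constant,
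\[
Q_T(\varphi,\pi)=\varphi(\bar y_1+\pi\bar y_2)-\varphi^2(1+\pi^2)/2.
\]
On the event $\{\bar y_1<-|\bar y_2|\}$ every maximizer has $\varphi=0$. At such a point the gradient and Hessian are
\[
\begin{pmatrix}\bar y_1+\pi\bar y_2\\0\end{pmatrix},\qquad\begin{pmatrix}-(1+\pi^2)&\bar y_2\\\bar y_2&0\end{pmatrix},
\]
so the Newton step is $(0,-\pi-\bar y_1/\bar y_2)'$. Substitution in \eqref{fr} gives $\bar m(\theta)=(\theta+\bar e_1-\bar e_2\bar y_1/\bar y_2,\,0)'$, whichever $\pi$ is selected. Hence the estimator is the projection of $\bar e_2\bar y_1/\bar y_2-\bar e_1$ on $[-1,1]$. For $\sqrt T>x+2$, it follows that $\sqrt T|\widehat\theta^s_{T,H}(W)-\theta_T|>x$ on the event
\[
\big\{\sqrt T\bar y_1<-1,\quad\sqrt T|\bar e_1|<1,\quad\sqrt T|\bar e_2|>1,\quad0<\sqrt T|\bar y_2|<1/(x+2)\big\}.
\]
Its probability does not depend on $T$ and is at least $c/x$.
\end{proof}

\begin{proof}[Proof of Lemma 1]
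By Jensen's inequality, $L^2$ and $L^4$ bounds that are uniform in $\beta$ also hold for the norm of $\mathcal{H}$. The variable $E[s_j\mid e_1,\dots,e_j]$ has mean $L$ and is independent of $\mathcal{E}_0$. Thus \textbf{B1}(ii) gives $\|E[s_j-L\mid\mathcal{E}_0]\|_4\leq Cj^{-1-\tau}$. It follows that $U_t$ and $M_t$ are bounded in $L^4$, and $E[M_t\mid\mathcal{E}_{t-1}]=0$ by construction. Burkholder's inequality, telescoping and \textbf{B1}(i) give (i).

When $\theta$ is replaced by $\bar\theta$, the $j$th term of $U_0$ changes in $L^2$ by at most $C\min\{\|\theta-\bar\theta\|^\tau,j^{-1-\tau}\}$. Summing over $j$ gives the bound in (ii). Continuity in $\beta$ follows from uniform convergence of the series.

For (iii), replace each $s_j$, $j\geq0$, in the definition of $M_0$ by $E[s_j\mid e_{1-l},\dots,e_j]$. This yields a function $M_0^{(l)}$ of $e_{1-l},\dots,e_0$ with
\[
\|M_0-M_0^{(l)}\|_4\leq C\sum_{j\geq0}(j+l)^{-1-\tau}\leq Cl^{-\tau}.
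\]
The shifted operators $M_t^{(l)}\otimes M_t^{(l)}$ are $l$-dependent and have bounded second moments in Hilbert-Schmidt norm. The left side of (iii) is therefore at most $C(l^{-\tau}+\sqrt{l/n})$. Take $l=\lceil\sqrt n\rceil$.
\end{proof}

\begin{proof}[Proof of Proposition 2]
Omit $\theta$. Put $\Omega_\varepsilon=[D^*(K+\varepsilon)^{-1}D]^{-1}$ and $a_\varepsilon=(K+\varepsilon)^{-1}D\Omega_\varepsilon v$. Then $D^*a_\varepsilon=v$ and $\ip{a_\varepsilon}{(K+\varepsilon)a_\varepsilon}=v'\Omega_\varepsilon v$. If $D^*b=v$, then $\ip{b-a_\varepsilon}{(K+\varepsilon)a_\varepsilon}=0$, and so
\begin{equation}\label{pyth}
\ip{b}{(K+\varepsilon)b}=\ip{a_\varepsilon}{(K+\varepsilon)a_\varepsilon}+\ip{b-a_\varepsilon}{(K+\varepsilon)(b-a_\varepsilon)}.
\end{equation}
Thus $v'\Omega_\varepsilon v=\min\{\ip{b}{(K+\varepsilon)b}:D^*b=v\}$, which decreases as $\varepsilon\downarrow0$. The limit $\Omega$ exists, and exchanging the infima over $b$ and $\varepsilon$ proves the first equality in \eqref{var}.

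Next, $\mathcal{S}$ is the closure of $\{(\ip{a}{M_0},D^*a):a\in\mathcal{H}\}$. Indeed, $\beta\mapsto(M_0(\beta),D(\beta))$ is continuous on the compact set $\Br$, so each such pair is an integral of elements of $\mathcal{S}$ and belongs to $\mathcal{S}$. Conversely, take $a$ to be $u$ times the $\rho$-normalized indicator of a shrinking ball around $\beta$. The corresponding pairs converge to $(u'M_0(\beta),D(\beta)'u)$.

By the first equality, $Ef^2\geq v'\Omega v$ for $(f,v)$ in this dense subset of $\mathcal{S}$, and hence on all of $\mathcal{S}$. This proves the second equality. The minimum is attained because $\{f:(f,v)\in\mathcal{S}\}$ is a non-empty closed affine subspace of $L^2$. For the last claim, take $f=\sum_jv'A_jM_0(\beta_j)$.
\end{proof}

\begin{proof}[Proof of Lemma 2]
Every word occurs once at each date, so the values of $\Pi_mf$ over the $N$ paths sum to $N\,Ef=0$. We may therefore replace $f$ by $f^\circ=f-\Pi_mf$. The cell at date $0$ is independent of $\mathcal{E}_{-1}$. Hence $E[\Pi_mf\mid\mathcal{E}_{-1}]$ is the conditional mean of $f$ given the cells at dates $1-m,\dots,-1$, which is zero. Thus $E[f^\circ\mid\mathcal{E}_{-1}]=0$.

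Condition on the whole array before date $t$. The term of path $i$ at date $t$ is then $f_i(e^i_t)$, for a function $f_i$ with $\int f_i=0$. So the sums over $i$ are martingale differences in $t$, and different groups are conditionally independent. Let $\bar f_i(l)$ be the average of $f_i$ on cell $l$, so that $\sum_l\bar f_i(l)=0$. Within one group, the conditional covariances add up to
\[
\sum_{i\neq j}\frac{\sum_{l\neq l'}\bar f_i(l)\bar f_j(l')}{G(G-1)}
=\frac1{G(G-1)}\sum_l\Big\{\sum_i\bar f_i(l)^2-\Big(\sum_i\bar f_i(l)\Big)^2\Big\}
\leq\frac1{G-1}\sum_i\int f_i^2.
\]
Add the conditional variances $\sum_i\int f_i^2$, sum over groups and dates, and take expectations. Each path has independent uniform innovations, so $E\int f_i^2=\|f^\circ\|_2^2$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Call a sequence \emph{negligible} if it is $O_P(T^{-c})$ for some $c>0$. By \eqref{tune}, it remains negligible after multiplication by fixed powers of $N$ and $1/\varepsilon_T$. Write $D_T=D(\theta_T)$ and $K_T=K(\theta_T)$.

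\medskip\noindent\emph{(a) The pilot.} Since $\rho$ has full support and $L,D$ are continuous in $\beta$, \textbf{B3} implies that $D(\theta^0)$ is injective and that $L(\theta)\neq L(\theta^0)$ for $\theta\neq\theta^0$. Using \textbf{B2} near $\theta^0$ and compactness elsewhere, we obtain, for large $T$,
\begin{equation}\label{sep}
\|L(\theta)-L(\theta_T)\|\geq c\|\theta-\theta_T\|\qquad\text{for all }\theta\in\Theta.
\end{equation}
Lemma 1(i) gives $\|Z_T-L(\theta_T)\|_4\leq CT^{-1/2}$ and $\|\tilde Z_n(\theta)-L(\theta)\|_4\leq Cn^{-1/2}$. With \textbf{B2}, it also gives
\[
\|\hat D(\theta)-D(\theta)\|_2\leq C(h+h^{-1}n_1^{-1/2})\leq CT^{-1/5}.
\]
Because the paths are fresh, the last two bounds hold conditionally when $\theta$ is an earlier output of the algorithm.

The maximum of $\|\tilde Z_{n_0}(\theta)-L(\theta)\|^2$ over the grid has mean $O(T^{1/4}/n_0)=O(T^{-1/4})$. By \eqref{sep}, $\theta^{(0)}-\theta_T=O_P(T^{-1/(8d)})$.

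For any left inverse $A$ of $\hat D(\theta)$ and any $Y\in\mathcal{H}$,
\begin{equation}\label{id}
\begin{split}
\theta+A(Z_T-Y)-\theta_T={}&A\{Z_T-L(\theta_T)\}-A\{Y-L(\theta)\}\\
&+A\{L(\theta_T)-L(\theta)-\hat D(\theta)(\theta_T-\theta)\}.
\end{split}
\end{equation}
The last term in braces is $O_P(w^2+T^{-1/5}w)$, where $w=\|\theta-\theta_T\|$. In Step 1 the left inverse exists with probability tending to one and is $O_P(1)$. Projection on $\Theta$ does not increase the distance to $\theta_T$. Each update therefore turns an error $w$ into an error $O_P(w^2+T^{-2/5})$. After $\lceil\log_2(4d)\rceil$ updates, $\check\theta-\theta_T=O_P(T^{-2/5})$.

\medskip\noindent\emph{(b) The weights.} By (a), $\hat D-D_T$ is negligible. By Lemma 1(i), $\sqrt{n_0}\{\tilde Z_{n_0}(\theta)-L(\theta)\}$ has bounded fourth moment and covariance $K(\theta)+O(n_0^{-1/2})$. Hence $\hat K-K(\check\theta)=O_P(T^{-1/8})$. Lemma 1(ii) shows that $K(\cdot)$ is H\"older continuous, so $\hat K-K_T$ is negligible.

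Let $A_T$ be the non-random operator \eqref{A} formed with $D_T$ and $K_T$. Both regularized inverses have norm at most $1/\varepsilon_T$, and they differ by at most $\|\hat K-K_T\|/\varepsilon_T^2$. Also $D_T^*(K_T+\varepsilon_T)^{-1}D_T\geq c\,\Id_d$, because $K_T$ is bounded. Consequently,
\begin{equation}\label{AT}
A_TD_T=\Id_d,\qquad\|A_T\|\leq C/\varepsilon_T,\qquad\hat A-A_T\text{ is negligible}.
\end{equation}

\medskip\noindent\emph{(c) Linearization.} Let $M^{r,i}_t(\theta)$ be $M_t(\theta)$ evaluated on path $i$ of array $r$. Put
\[
\xi_r=\frac1{\sqrt{Nk}}\sum_{i=1}^N\sum_{t=1}^kA_TM^{r,i}_t(\theta_T),\qquad\zeta_r=\sqrt{Nk}\,\hat A\{Y_r-L(\check\theta)\}-\xi_r.
\]
The $\xi_r$ are independent, identically distributed, centered, and independent of the observed data. Each path has the ordinary law. Lemma 1 and the triangle inequality over $i$ therefore give $\|\xi_r\|_4\leq C\sqrt N/\varepsilon_T$.

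Conditionally on $(\check\theta,\hat A)$, the $\zeta_r$ are independent and identically distributed. The same argument gives, for the conditional moments,
\[
\|\zeta_r\|_2\leq C\sqrt N\big\{\|\hat A-A_T\|+\|A_T\|(k^{-1/2}+\|\check\theta-\theta_T\|^c)\big\},\qquad
\sqrt R\,\|E\zeta_r\|\leq C\|\hat A\|\frac{\sqrt{RNk}}k.
\]
Both bounds are negligible, since $RNk/T\to H$ and $k\geq T^{3/5}$. Hence $R^{-1/2}\sum_r\zeta_r$ and $R^{-1}\sum_r\|\zeta_r\|^2$ are $o_P(1)$.

Apply \eqref{id} with $(\theta,A,Y)=(\check\theta,\hat A,\bar Y)$. Its last term is $O_P(T^{-3/5}/\varepsilon_T)$. Using \eqref{AT} and Lemma 1(i) for the observed sample,
\begin{equation}\label{lin}
\sqrt T(\widehat\theta_T-\theta_T)=\frac1{\sqrt T}\sum_{t=1}^TA_TM_t(\theta_T)-\sqrt{\frac T{RNk}}\,\frac1{\sqrt R}\sum_{r=1}^R\xi_r+o_P(1).
\end{equation}
Define $P_T=A_TK_TA_T^*$, $\Sigma_T=\Var(\xi_1)$ and $V_T=P_T+\Sigma_T/H$.

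\medskip\noindent\emph{(d) The variance.} We claim that, for every $v\in\mathbb{R}^d$,
\begin{equation}\label{key}
\limsup_{T\to\infty}v'(P_T+\Sigma_T)v\leq v'\Omega(\theta^0)v.
\end{equation}
Put $a_T=A_T^*v$ and $|a|_T^2=\ip{a}{K_Ta}=E\ip{a}{M_0(\theta_T)}^2$, so that $v'P_Tv=|a_T|_T^2$. Fix any $b\in\mathcal{H}$ with $D(\theta^0)^*b=v$, and let
\[
b_T=b+D_T(D_T^*D_T)^{-1}(v-D_T^*b).
\]
Then $D_T^*b_T=v$ and $b_T\to b$. Equation \eqref{pyth} at $(\theta_T,\varepsilon_T)$ gives
\begin{equation}\label{gain}
|a_T|_T^2+|b_T-a_T|_T^2\leq|b_T|_T^2+\varepsilon_T\|b_T\|^2\to\ip{b}{K(\theta^0)b}.
\end{equation}
By Lemma 1(ii), $\ip{b_T}{M_0(\theta_T)}$ converges in $L^2$ to the fixed variable $\ip{b}{M_0(\theta^0)}$. The operators $\Id-\Pi_{m_T}$ are contractions and tend to zero pointwise on $L^2(\mathcal{E}_0)$. Therefore $\|(\Id-\Pi_{m_T})\ip{b_T}{M_0(\theta_T)}\|_2\to0$. Now apply Lemma 2 to $f=\ip{a_T}{M_0(\theta_T)}$ and write $a_T=(a_T-b_T)+b_T$:
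\[
v'\Sigma_Tv\leq\frac G{G-1}\big(|b_T-a_T|_T+o(1)\big)^2=|b_T-a_T|_T^2+o(1).
\]
The last step uses $G\to\infty$ and the boundedness implied by \eqref{gain}. Combine this with \eqref{gain} and take the infimum over $b$. By \eqref{var}, this proves \eqref{key}.

In particular, $P_T$, $\Sigma_T$ and $V_T$ are bounded. By \eqref{var}, $V_T\geq P_T\geq\Omega(\theta_T)$. If $H\geq1$, then $V_T\leq P_T+\Sigma_T$. This proves (ii).

For (iii) it suffices to show that $\liminf|a_T|_T^2\geq v'\Omega(\theta^0)v$, because \eqref{key} then forces $P_T\to\Omega(\theta^0)$ and $\Sigma_T\to0$. If $\Omega$ is continuous at $\theta^0$, this follows from $P_T\geq\Omega(\theta_T)$. If $\theta_T-\theta^0=O(T^{-c})$, then \eqref{AT}, \textbf{B2} and the H\"older continuity of $K$ give $v_T:=D(\theta^0)^*a_T\to v$ and
\[
|a_T|_T^2=\ip{a_T}{K(\theta^0)a_T}+o(1)\geq v_T'\Omega(\theta^0)v_T+o(1).
\]

\medskip\noindent\emph{(e) Normality.} It suffices to consider subsequences on which $P_T\to P$ and $\Sigma_T\to\Sigma$. We use the theorem of McLeish (1974): if a martingale difference array satisfies $E\max_tX_{Tt}^2\to0$ and $\sum_tX_{Tt}^2\to_P\sigma^2>0$, then $\sum_tX_{Tt}\to_dN(0,\sigma^2)$.

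Take $X_{Tt}=T^{-1/2}\ip{a_T}{M_t(\theta_T)}$. Then $\sum_tEX_{Tt}^4\leq C/(T\varepsilon_T^4)\to0$, which gives the first condition. By Lemma 1(iii), $\sum_tX_{Tt}^2-v'P_Tv$ is negligible, which gives the second. If $v'Pv=0$, use Chebyshev's inequality instead. Thus the first term in \eqref{lin} converges to $N(0,P)$.

Since $R=T^{2/5-o(1)}$, we have $E\|\xi_1\|^4/R\to0$. Lyapunov's theorem shows that the second term in \eqref{lin} converges to $N(0,\Sigma/H)$. The two terms are independent, and the limit law in (i) follows.

Finally, $\hat A\hat K\hat A^*-P_T$ is negligible by (b). The second term of $\hat V_T$ is $T/(RNk)$ times the sample covariance of the $\xi_r+\zeta_r$. That sample covariance is $\Sigma_T+o_P(1)$, because $E\|\xi_1\|^4/R\to0$ and $R^{-1}\sum_r\|\zeta_r\|^2=o_P(1)$. This completes the proof of (i).
\end{proof}

\begin{proof}[Proof of Corollary 1]
(i) Assumptions A4(iii) and A5 of FR imply \textbf{B3} with $\beta=\beta^0$. Lemma 1(i)--(ii) gives $\mathcal{I}^0=\Var M_0(\theta^0,\beta^0)$. Apply Proposition 2 with $n=1$ and $A_1=\Omega^*D_0'[\mathcal{I}^0]^{-1}$, and then Theorem 1(ii).

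(ii) If the claim failed, it would fail along a subsequence on which both $\theta_T$ and $V_T$ converge. By Theorem 1(ii) the limit of $V_T$ is positive definite. By Theorem 1(i) the Wald statistic then converges to $\chi^2_d$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma 3]
The integral is holomorphic on $\{\operatorname{Re}a_j>0\text{ for all }j\}$, so it vanishes on all of $(0,\infty)^n$. Replacing $a$ by $a/z$ gives, for all $z>0$,
\[
0=\int(z+a'x)^{-1}\Delta(dx)=\int_0^\infty e^{-zu}\int e^{-ua'x}\Delta(dx)\,du.
\]
Two applications of the uniqueness theorem for Laplace transforms give $\Delta=0$.
\end{proof}

\begin{proof}[Proof of Proposition 3]
\emph{Assumptions \textbf{B1}--\textbf{B2}.} Write $w_t=\psi/(1-\pi)+\varphi X_t$, with $X_t=\sum_{j=0}^{t-2}\pi^jx_{t-1-j}$. Then $S_t=\Phi(\beta;x_t,X_t,\partial X_t/\partial\pi)$ for a smooth function $\Phi$. Since $w_t$ is bounded away from zero, $\Phi$ and its first two derivatives grow at most polynomially on $\Br\times[0,\infty)^3$. Define $s_t$ by the same formula, with the sum in $X_t$ extended to infinity and with $\ln h_t=\alpha/(1-\delta)+\sum_{j\geq0}\delta^ju_{t-j}$.

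By compactness there is $\lambda<1$ such that $\ln h_t$ and its first two $\theta$-derivatives are bounded on $\Theta$ by $C+C\sum_{j\geq0}\lambda^j|z_{2,t-j}|$. This bound has all exponential moments. Hence the three random arguments of $\Phi$, and their first two $\theta$-derivatives, have envelopes on $\Theta\times\Br$ with moments of all orders. Both $|\delta|$ and $\pi$ are bounded away from one. So setting to zero the normal shocks more than $j$ periods back, or starting the recursions $j$ periods back, changes these variables by an amount that is geometrically small in $j$ in every $L^r$. The mean value theorem and H\"older's inequality now give \textbf{B1} and \textbf{B2}. They also give $\partial ES_t(\theta,\beta)/\partial\theta'\to D(\theta,\beta)$ uniformly as $t\to\infty$.

\emph{Completeness.} At $\pi=0$, the $\psi$-score of \eqref{garch} at date $0$ is
\begin{equation}\label{psi}
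\frac1{2\eta}\Big\{\frac1{\psi+\varphi x_{-1}}-\frac{1+\eta}{\psi+\varphi x_{-1}+\kappa x_0}\Big\},\qquad\kappa=\frac\eta{1-2\eta}.
\end{equation}
Suppose a finite signed measure $\Delta$ on $(0,\infty)^2$ integrates \eqref{psi} to zero for all $(\psi,\varphi,0,\eta)\in\Br$. By analyticity it does so for all $\psi,\varphi>0$ and $0<\eta<1/2$. Letting $\eta\uparrow1/2$, so that $\kappa\to\infty$, shows that the first fraction integrates to zero. So does the second, and Lemma 3 gives $\Delta=0$.

\emph{Assumption \textbf{B3}.} Apply completeness to the difference between the laws of $(x_{-1},x_0)$ under $\theta$ and $\theta^0$, and to the derivative of this law at $\theta^0$ in a direction $v\neq0$. Neither measure is zero. Indeed, up to additive constants, the mean, variance and first autocovariance of $\ln x_t$ are
\[
\alpha/(1-\delta),\qquad\sigma_v^2/(1-\delta^2),\qquad\delta\sigma_v^2/(1-\delta^2),
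\]
and this function of $\theta$ is injective with nonsingular Jacobian.

\emph{Lower bound.} Let $\mathcal{F}_T$ be the information in $y_1,\dots,y_T$. The likelihood score is the conditional expectation, given the data, of the score of the Gaussian autoregression $\ln h_t$. Hence $\mathcal{F}_T\leq CT\,\Id_3$ on $\Theta$. Apply the Cram\'er-Rao inequality to $\ip{a}{Z_T}$ and let $T\to\infty$. For all $a\in\mathcal{H}$ and $b\in\mathbb{R}^3$,
\begin{equation}\label{cr}
\{b'D(\theta)^*a\}^2\leq\ip{a}{K(\theta)a}\,\liminf_Tb'\mathcal{F}_Tb/T.
\end{equation}
With \eqref{var}, this gives $\Omega(\theta)\geq c\,\Id_3$.

\emph{Efficiency at $\delta=0$.} The pairs $(u_t,y_t)$ are now independent. Put $\bar u_t=E[u_t\mid x_t]$. The likelihood score is a square-integrable function of $x_1$ plus $\sum_{t=2}^T\dot l_t$, where
\[
\dot l_t=\Big(\frac{\bar u_t}{\sigma_v^2},\ \frac{\bar u_t(\alpha+\bar u_{t-1})}{\sigma_v^2},\ \frac{E[u_t^2\mid x_t]-\sigma_v^2}{\sigma_v^3}\Big)'.
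\]
Here $E[\dot l_t\mid\mathcal{E}_{t-1}]=0$, so $\mathcal{F}=E\dot l_0\dot l_0'$. By \eqref{cr} and \textbf{B3}(ii), $\mathcal{F}$ is positive definite. Taking $b=\mathcal{F}^{-1}v$ in \eqref{cr} gives $\Omega\geq\mathcal{F}^{-1}$.

For square-integrable $f=f(x_{-1},x_0)$, let $M^f$ be obtained from $f$ as $M_0$ is obtained from $s_0$. The series defining $U_0$ has only one non-zero term in this case. Let $\dot l^{(2)}$ be the likelihood score of $(x_{-1},x_0)$, which is $\dot l_0$ plus a function of $x_{-1}$. The linear map $f\mapsto(M^f,E[f\dot l^{(2)}])$ is continuous on $L^2$ and sends the functions \eqref{psi} into $\mathcal{S}(\theta)$. By completeness these functions span a dense subspace, so the whole range of the map lies in $\mathcal{S}(\theta)$. The function $f=v'\mathcal{F}^{-1}\dot l_0$ is sent to $(f,v)$. By \eqref{var}, $v'\Omega v\leq Ef^2=v'\mathcal{F}^{-1}v$.
\end{proof}

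\begin{proof}[Proof of Proposition 4]
We use the following known facts. On the stated parameter region the stable density $p_\theta$ is positive, and $\mathcal{F}(\theta)$ is finite, continuous and positive definite. See DuMouchel (1973) and Matsui (2019, Theorem 3.1 and its proof); their parameterizations are smoothly equivalent to ours for $1<\alpha<2$. Write $s(y,\beta)$ for the skew-t score and $\dot l=\partial\ln p_\theta/\partial\theta$.

\emph{Assumption \textbf{B1}.} The score $s(y,\beta)$ is jointly continuous. Uniformly on $\Br$, it is Lipschitz in $y$ and bounded by $C\ln(2+|y|)$. With $U$ uniform on $(-\pi/2,\pi/2)$ and $X$ an independent standard exponential, the simulator is
\[
y=\mu+\frac{\sigma\sin(\alpha U+b)}{(\cos b\,\cos U)^{1/\alpha}}\Big\{\frac X{\cos((\alpha-1)U+b)}\Big\}^{(\alpha-1)/\alpha},\qquad b=\arctan\{\gamma\tan(\pi\alpha/2)\}.
\]
Since $|b|<(2-\alpha)\pi/2$, the cosine in braces is bounded away from zero on $\Theta$. Hence
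\[
\sup_{\theta\in\Theta}(|y|+\|\partial y/\partial\theta\|)\leq\Lambda:=C(1+X)/\cos U,\qquad E\Lambda^{3/4}<\infty.
\]
The score therefore has moments of all orders. When $\theta$ is replaced by $\bar\theta$, it changes by at most $C(\Lambda\|\theta-\bar\theta\|)^{1/4}\ln(2+\Lambda)$. This gives \textbf{B1} with $s_t=S_t$ and $\tau=1/4$.

\emph{Assumption \textbf{B2}.} Consider $\phi_\theta(u)$ or any of its $\theta$-derivatives of order at most two. As a function of $u$, it decays rapidly and has an absolutely continuous first derivative. Its second derivative is $O(|u|^{\alpha-2}(1+\ln^2|u|))$ near zero, and so is bounded in $L^1$ uniformly on $\Theta$. Fourier inversion and two integrations by parts bound $p_\theta(y)$ and its first two $\theta$-derivatives by $C/(1+y^2)$. This gives \textbf{B2} and $D(\theta,\beta)=E[s(y,\beta)\dot l']$. Fourier inversion also shows that $\dot l$ is infinitely differentiable in $y$.

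\emph{Completeness.} For fixed $(\nu,\omega)$, the map $(\eta,\ell)\mapsto(a_+,a_-)$ is a diffeomorphism of $(0,\infty)^2$. By \eqref{skewt}, the span of the scores and the constants therefore contains
\[
\frac1{1+a_\pm x_\pm}=1-\frac{a_\pm x_\pm}{1+a_\pm x_\pm}
\]
for $a_+$ and $a_-$ in open intervals. Let $\Delta$ be an absolutely continuous finite signed measure of total mass zero that annihilates the scores. By Lemma 3, its images under $x_+$ and $x_-$ are zero. Hence $\Delta$ vanishes on $(\omega,\infty)$ and on $(-\infty,\omega)$, so $\Delta=0$.

Taking $\Delta$ with density $p_\theta-p_{\theta^0}$, or with density $v'\dot l\,p_{\theta^0}$, proves \textbf{B3}. Taking the density $fp_\theta$ shows that the centered scores span a dense subspace of the centered functions in $L^2(p_\theta)$. Therefore
\[
\mathcal{S}(\theta)=\{(f(y),E[f\dot l]):Ef=0,\ Ef^2<\infty\}.
\]
The minimum in \eqref{var} is attained only at $f=v'\mathcal{F}^{-1}\dot l$. Thus $\Omega=\mathcal{F}^{-1}$, which is continuous, and Theorem 1(iii) applies.

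\emph{Strictness.} Here $d=d_\beta=4$, so $\Omega^*=\Var[D_0^{-1}s(y,\beta^0)]$. If this were $\mathcal{F}^{-1}$, uniqueness of the minimizer would give $s(y,\beta^0)-Es(y,\beta^0)=D_0\mathcal{F}^{-1}\dot l(y)$, for all $y$ by continuity. Every skew-t score at $\beta^0$ would then be smooth in $y$, and so would $x_+/(1+a_+x_+)$. But this function is not twice differentiable at $y=\omega$.
\end{proof}

\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Calzolari, G., G. Fiorentini and E. Sentana (2004). Constrained indirect estimation. \emph{Review of Economic Studies} 71.

Carrasco, M. and J.-P. Florens (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16.

Carrasco, M. and J.-P. Florens (2002). Simulation-based method of moments and efficiency. \emph{Journal of Business and Economic Statistics} 20.

Carrasco, M. and J.-P. Florens (2014). On the asymptotic efficiency of GMM. \emph{Econometric Theory} 30.

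Chambers, J., C. Mallows and B. Stuck (1976). A method for simulating stable random variables. \emph{Journal of the American Statistical Association} 71.

Craiu, R. and X.-L. Meng (2005). Multiprocess parallel antithetic coupling for backward and forward Markov chain Monte Carlo. \emph{Annals of Statistics} 33.

Dovonon, P. and A. Hall (2018). The asymptotic properties of GMM and indirect inference under second-order identification. \emph{Journal of Econometrics} 205.

DuMouchel, W. (1973). On the asymptotic normality of the maximum-likelihood estimate when sampling from a stable distribution. \emph{Annals of Statistics} 1.

Evdokimov, K. (n.d.). Efficient estimation with a finite number of simulation draws per observation. Unpublished.

Forneron, J.-J. (2019). A scrambled method of moments. arXiv:1911.09128.

Frazier, D. and E. Renault (2020). Indirect inference with(out) constraints. \emph{Quantitative Economics} 11, 113--159. arXiv:1607.06163.

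Fry, J. (2026). Uniformly valid inference under interactive and high-dimensional constraints. arXiv:2608.22002.

Gallant, A. R. and J. Long (1997). Estimating stochastic differential equations efficiently by minimum chi-squared. \emph{Biometrika} 84.

Gallant, A. R. and G. Tauchen (1996). Which moments to match? \emph{Econometric Theory} 12.

Garcia, R., E. Renault and D. Veredas (2011). Estimation of stable distributions by indirect inference. \emph{Journal of Econometrics} 161.

Gordin, M. (1969). The central limit theorem for stationary processes. \emph{Soviet Mathematics Doklady} 10.

Gourieroux, C., A. Monfort and E. Renault (1993). Indirect inference. \emph{Journal of Applied Econometrics} 8.

Ketz, P. (2018). Subvector inference when the true parameter vector may be near or at the boundary. \emph{Journal of Econometrics} 207.

L'Ecuyer, P., C. L\'ecot and B. Tuffin (2008). A randomized quasi-Monte Carlo simulation method for Markov chains. \emph{Operations Research} 56.

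Matsui, M. (2019). Asymptotics of maximum likelihood estimation for stable law with continuous parameterization. arXiv:1901.09303.

McLeish, D. (1974). Dependent central limit theorems and invariance principles. \emph{Annals of Probability} 2.

Nickl, R. and B. P\"otscher (2010). Efficient simulation-based minimum distance estimation and indirect inference. \emph{Mathematical Methods of Statistics} 19.

Owen, A. and S. Tribble (2005). A quasi-Monte Carlo Metropolis algorithm. \emph{Proceedings of the National Academy of Sciences} 102.

Smith, A. (1993). Estimating nonlinear time-series models using simulated vector autoregressions. \emph{Journal of Applied Econometrics} 8.
\par}

\end{document}
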